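# RANDOM GROUPING REVEALS THE OPTIMAL RISK OF SEMIALGEBRAIC FUSION HEADS ON INDEPENDENT MODALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion gain is measured against one trained baseline, and a better baseline may erase it. We study the best risk that an architecture can attain. The models sum arbitrary per-modality embeddings and apply a head that reads the signs of $N$ polynomials of degree at most $q$, with width and number of decisions at most $N$. Examples include multiclass late fusion, factorisation machines and concatenation ReLU networks.

For independent modalities and a per-example loss in $[0,1]$, we prove that merging the modalities at random into $(N/\varepsilon)^{C_q}$ groups changes the optimal risk by at most $\varepsilon$, with probability at least $1-\varepsilon$. This holds although each group receives an unrestricted joint encoder. Consequently, $(N/\varepsilon)^{C_q}$ non-adaptive label queries at recombined inputs estimate the optimum over all encoders and head weights. Neither bound depends on the number of modalities, their dimensions or their marginal laws. The guarantees concern queries, and we give no efficient optimiser. Explicit examples show that one-versus-rest projections can miss the entire gap, and that grouping fails for AUC and under unrestricted dependence.

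## 1 INTRODUCTION

Evidence for a fusion mechanism usually consists of an advantage over a simpler model. Anonymous (2026) shows how fragile this evidence can be. In one comparison, changing the baseline's learning rate removes an advantage of 0.753 MAE units. That study applies empirical multimodally-additive projection (EMAP; Hessel & Lee, 2020) to both models under a shared reference. Projection and tuning each produce particular competitors. Neither shows that all competitors must fail.

We ask how well the best member of a baseline architecture performs. The optimum ranges over arbitrary encoders, so it cannot be found by training. With $k$ input blocks there are also $2^{k-1}-1$ bipartitions to examine. Anonymous (2026, Sections B and R) observes that each bipartition retains within-group interactions, and suggests one-versus-rest cuts as an initial budget.

We resolve both difficulties for product laws, bounded per-example losses and semialgebraic heads on summed embeddings. Theorem 1 shows that a bounded number of random groups preserves the optimal risk of every head of a given size and degree. Theorem 2 turns this into an experiment. One recombines reference rows across groups, queries the resulting inputs, and fits a free embedding to each pair of group and row. The minimum training loss estimates the population optimum.

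The encoders need no smoothness, margin or moment condition. Their outputs may mix Gaussian fluctuations with rare jumps on unrelated scales. The proof finds a norm in which any such sum is insensitive to small shifts, even across curved decision boundaries. It then separates each joint encoder into per-modality encoders.

## 2 RELATED WORK

**Projection and fusion comparisons.** EMAP computes the least-squares additive approximation under a product reference (Hessel & Lee, 2020). Bogdanov & Wang (2020) estimate distances to additive functions under product laws. Their distances are measured before any decision rule is applied. Rheude et al. (2025) and Anonymous (2026) document the strength of simple fusion baselines. Our target is the optimal risk after a nonlinear head.

**Estimating risk without learning.** This goal is studied in tolerant testing (Blum & Hu, 2018). Matulef et al. (2010) test halfspaces with dimension-free query complexity under the Gaussian and uniform Boolean laws. The closest result known to us is by De et al. (2021). Under the Gaussian law, they estimate the distance to classes of functions of $r$ linear forms with surface area $s$, using $r^{\mathrm{poly}(s/\varepsilon)}$ queries. Theorem 2 allows every product law and arbitrary nonlinear encoders, and is polynomial in $N$ and $1/\varepsilon$ at fixed degree. Without a distributional promise, even halfspace testing needs nearly linearly many queries in the dimension (Chen & Patel, 2022). Chen et al. (2026) study an intermediate model.

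**Proof ingredients.** Random partitions of variables come from junta testing and implicit learning (Fischer et al., 2004; Diakonikolas et al., 2007). There they isolate a few relevant variables, whereas here every variable may matter. We use Peres's (2004) binning argument in its product-space form (Blais et al., 2010) and Kane's (2014) sensitivity bound. The split into small fluctuations and rare jumps follows Kolmogorov (1956). The replacement step is a Lindeberg argument, as in Mossel et al. (2010). Reference sampling follows the approach used for dense optimisation problems (Goldreich et al., 1998; Alon et al., 2003).

## 3 OPTIMAL BASELINES UNDER RANDOM GROUPING

### 3.1 A head and risk convention

Let $X=(X_1,\dots,X_k)$ have blocks in standard Borel spaces. Unless stated otherwise, its law is a product $Q$. Throughout, $C$ is an absolute constant and $C_q$ depends only on $q$. Both may change between occurrences.

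Let $N\ge2$ and $q\ge1$. A *head of size $N$ and degree $q$* is a map $H:\mathbb R^N\to[N]$ that applies a lookup table to the signs, in $\{-,0,+\}$, of $N$ polynomials of degree at most $q$. Smaller widths and counts are covered by padding. An *architecture* $\mathcal H$ is any nonempty set of such heads sharing one table.

For a label $Y$ and a loss $\ell\in[0,1]$, define the cost $f(a,x)=\mathbb E[\ell(Y,a)\mid X=x]$. An embedding $g$ has risk $R(H,g)=\mathbb E f(H(g(X)),X)$. Set

$$R^*(H)=\inf_{a_1,\dots,a_k}R\Big(H,\sum_i a_i(x_i)\Big),\qquad R^*(\mathcal H)=\inf_{H\in\mathcal H}R^*(H). \tag{1}$$

The encoders $a_i$ are arbitrary measurable maps into $\mathbb R^N$. Three examples fit this convention exactly.

- **Late fusion** with $A$ classes takes the argmax of summed logits. It has degree 1 and size $A^2$.
- **A rank-$r$ factorisation machine** (Rendle, 2010) thresholds $\sum_i w_i(x_i)+\sum_{i<l}\langle v_i(x_i),v_l(x_l)\rangle$. With $a_i=(w_i-\|v_i\|^2/2,\,v_i)$, it has degree 2 and size $r+1$.
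- **A concatenation ReLU network** forms a sum of block embeddings in its first linear layer. Freezing an activation pattern makes every pre-activation and logit difference affine. With $\nu$ hidden units and $A$ classes, it has degree 1 and size at most $2^\nu(\nu+A^2)$. The table depends only on the wiring.

### 3.2 Grouped optima and a reusable procedure

Let $\pi$ assign the blocks independently and uniformly to groups $S_1,\dots,S_m$. Define $R^*_\pi(H)$ as in (1), with embeddings $\sum_jA_j(x_{S_j})$. Each $A_j$ may contain arbitrary interactions within its group.

**Theorem 1 (Random grouping).** *Suppose the blocks are independent, $0\le f\le1$, $0<\varepsilon\le1/2$ and $m\ge(N/\varepsilon)^{C_q}$. With probability at least $1-\varepsilon$ over $\pi$, every head of size $N$ and degree $q$ satisfies*

$$0\le R^*(H)-R^*_\pi(H)\le\varepsilon. \tag{2}$$

The following procedure needs samples from the block marginals. It also needs an oracle that returns an independent draw of $Y$ given any input $x$. The decision of a fitted model is one such oracle.

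1. Draw $\pi$ and independent reference rows $x^1,\dots,x^s$ from $Q$.
2. Draw $n$ independent uniform index vectors $t^1,\dots,t^n\in[s]^m$. For each $b$, take group $j$ from row $t^b_j$ and query the label $Y_b$ of the combined input.
3. Assign a free vector $a_{j,t}\in\mathbb R^N$ to every group $j$ and row $t$, and return

$$\widehat R(\mathcal H)=\min_{H\in\mathcal H,\ (a_{j,t})}\ \frac1n\sum_{b=1}^n\ell\Big(Y_b,\,H\Big(\sum_j a_{j,t_j^b}\Big)\Big). \tag{3}$$

**Theorem 2 (Estimating the optimum).** *For $0<\varepsilon\le1/2$ there are $m,s,n\le(N/\varepsilon)^{C_q}$ with the following property. For every product law, label law, loss in $[0,1]$ and architecture of size $N$ and degree $q$,*

$$\Pr\big(|\widehat R(\mathcal H)-R^*(\mathcal H)|\le\varepsilon\big)\ge1-\varepsilon .$$

The queries depend on the architecture only through $N$ and $q$. One shared experiment therefore estimates the gap $R^*(\mathcal H_c)-R^*(\mathcal H_h)$ between two optimally tuned architectures within $2\varepsilon$, with probability at least $1-2\varepsilon$.

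### 3.3 Statistical and functional interpretation

Let $Y$ be a fitted fusion model's decision and use zero-one loss. Then $R^*(\mathcal H)$ is the least disagreement that the baseline architecture can attain under $Q$. Theorem 2 certifies that every choice of encoders and weights disagrees at least $\widehat R-\varepsilon$ of the time. It also certifies that the infimum is at most $\widehat R+\varepsilon$. This applies to two or three modalities as well as to many.

On two-valued blocks every encoder is affine. As a special case, $\mathrm{poly}(r/\varepsilon)$ queries estimate the distance to intersections of $r$ halfspaces under any product law on the Boolean cube.

Grouping also tolerates limited dependence.

**Corollary 1 (Dependent blocks).** *Compute risks under an input law $P$, and let $Q$ be the product of its marginals. The conclusion of Theorem 1 holds in either of these cases:*

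- *$dP/dQ\le M$ and $m\ge(NM/\varepsilon)^{C_q}$;*
- *$\mathrm{KL}(P\|Q)\le\kappa$ and $m\ge(Ne^{(\kappa+1)/\varepsilon})^{C_q}$.*

The mechanism behind Theorem 1 is that a random group affects the smoothed cost in two ways. A few block values have a large effect, and two of them rarely share a group. The remaining values act through a small linear term. A joint encoder can thus be replaced by its response to each exceptional value, its linear part, and noise. Sections A to C give the proofs.

## 4 MECHANISM CONTROLS

Four examples with binary labels mark the scope of the results. Risks use zero-one loss. Parts (b) and (d) use the head that thresholds a scalar score.

**Theorem 3 (Limits).**

*(a) There are tasks on independent bits for which EMAP of the label classifies perfectly across every one-versus-rest cut. For fixed $N$ and $q$, the optimal error over all binary heads tends to $1/2$ along these tasks.*

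*(b) For every $m$, there are tasks with independent blocks on which $R^*-R_\pi^*\ge1/(4\sqrt m)$ with probability arbitrarily close to one. Hence Theorem 1 needs $m\ge1/(16\varepsilon^2)$.*

*(c) For every $m$, there are tasks with independent blocks on which every fully additive scalar score has AUC $1/2$. With probability arbitrarily close to one, the supremum over group-additive scores is at least $2/3$.*

*(d) For every $m$, there are tasks with dependent blocks on which $R^*-R_\pi^*\ge1/4$ with probability arbitrarily close to one.*

Section D proves these statements. In (c), irrelevant features inside a group raise the AUC on XOR. This is consistent with the additive AUC of 0.5315 that Anonymous (2026, Section O) reports on a product task with irrelevant coordinates.

## 5 DISCUSSION

First, the optimum allows unrestricted encoders. It is a lower bound on the risk of any parameter-limited baseline with the same heads, and that baseline need not attain it.

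Second, the estimator concerns the product law and requires labels at recombined inputs. Corollary 1 extends the structural result to dependent data, but does not extend the estimator.

Third, the exponents are large and unoptimised. For ReLU networks, our bound on $N$ is exponential in the number of hidden units. Equation (3) requires a global minimum, so a local optimiser does not supply the lower certificate.

## 6 CONCLUSION

For independent modalities and bounded per-example losses, a bounded number of random groups determines the optimal risk of any bounded-size, bounded-degree head on summed embeddings, to a prescribed accuracy. A recombination experiment estimates this optimum with a query budget independent of the number and dimension of the modalities.

## REFERENCES

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

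Anonymous. Baseline-relative projection diagnostics for multimodal prediction. Under review for ICLR 2027, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

A. Blum and L. Hu. Active tolerant testing. In *COLT*, 2018.

A. Bogdanov and B. Wang. Learning and testing variable partitions. In *ITCS*, 2020.

X. Chen and S. Patel. Distribution-free testing for halfspaces (almost) requires PAC learning. In *SODA*, 2022.

X. Chen, R. Ferreira Pinto Jr., N. Harms, and R. Servedio. Distribution-robust halfspace testing. arXiv:2611.27062, 2026.

A. De, E. Mossel, and J. Neeman. Robust testing of low-dimensional functions. In *STOC*, 2021.

I. Diakonikolas, H. Lee, K. Matulef, K. Onak, R. Rubinfeld, R. Servedio, and A. Wan. Testing for concise representations. In *FOCS*, 2007.

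E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *J. Comput. Syst. Sci.*, 2004.

J. Fox, M. Kwan, and H. Spink. Geometric and o-minimal Littlewood–Offord problems. *Ann. Probab.*, 2023.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

J. Hessel and L. Lee. Does my multimodal model learn cross-modal interactions? It's harder to tell than you might think! In *EMNLP*, 2020.

D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.

A. Kolmogorov. Two uniform limit theorems for sums of independent random variables. *Theory Probab. Appl.*, 1956.

R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.

K. Matulef, R. O'Donnell, R. Rubinfeld, and R. Servedio. Testing halfspaces. *SIAM J. Comput.*, 2010.

R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory Comput.*, 2016.

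E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, 2010.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 1993.

S. Rendle. Factorization machines. In *ICDM*, 2010.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*, 1992.

T. Rheude, R. Eils, and B. Wild. Fusion or confusion? Multimodal complexity is not all you need. arXiv:2512.22991, 2025.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

## A AN ADAPTED SCALE FOR SUMS OF RANDOM VECTORS

We use two facts about a polynomial $P$ of degree at most $q$ in $d$ independent uniform signs.

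**(F1)** The expected number of single-bit flips that change $\mathbf 1\{P>0\}$ is at most $C_qd^{2/3}$. This is a weak form of Kane's (2014) bound.

**(F2)** $\Pr(|P|\ge\|P\|_2/2)\ge\frac9{16}9^{-q}$. This follows from the Bonami and Paley–Zygmund inequalities (O'Donnell, 2014, Chapter 9).

Let $A_1,\dots,A_m$ be independent random vectors in $\mathbb R^N$, with independent copies $A_j'$. Put $g=\sum_jA_j$ and $w_j=(A_j-A_j')/2$. The $\omega_j$ below are independent uniform signs.

**Proposition 1 (Resampling).** *Let $d\ge1$ be an integer. Resample each $A_j$ independently with probability $1/d$. If $p$ has degree at most $q$, then $\mathbf 1\{p(g)>0\}$ changes with probability at most $C_qd^{-1/3}$. A head of size $N$ and degree $q$ changes with probability at most $C_qNd^{-1/3}$.*

*Proof.* Assign the indices uniformly to $d$ bins. Let one uniform bit per bin choose between $A_j$ and $A_j'$ throughout that bin. Given the bins and both copies, the sum is affine in the bits. Flipping a uniformly chosen bit produces exactly the stated resampling, so (F1) gives the first bound. For a head, apply it to its polynomials and their negatives. □

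**Proposition 2 (Scale selection).** *For every $K>0$ there are points $z_j\in\mathbb R^N$ and a subspace $W$ with a Euclidean norm $|\cdot|$, set to $\infty$ outside $W$, such that*

$$\sum_j\mathbb E\Big[\frac{w_jw_j^\top}{1+|w_j|^2};\,w_j\in W\Big]=K\,\mathrm{Id},\qquad \sum_j\mathbb E\min\{1,|A_j-z_j|^2\}\le5KN. \tag{4}$$

*The matrix identity uses orthonormal coordinates on $W$.*

*Proof.* For positive definite $\Sigma$, define

$$\Gamma(\Sigma)=\frac1K\sum_j\mathbb E\frac{w_jw_j^\top}{1+w_j^\top\Sigma^{-1}w_j}.$$

This map is increasing in the semidefinite order. Dominated convergence gives $\Gamma(\sigma\,\mathrm{Id})/\sigma\to0$ as $\sigma\to\infty$. We can therefore choose $\Sigma_0=\sigma\,\mathrm{Id}\succeq\Gamma(\Sigma_0)+\mathrm{Id}$. By induction, the sequence $\Sigma_{t+1}=\Gamma(\Sigma_t)+2^{-t}\mathrm{Id}$ decreases. Let $\Sigma$ be its limit and $W$ the range of $\Sigma$. Then

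$$w^\top\Sigma_t^{-1}w=\sup_u\{2u^\top w-u^\top\Sigma_tu\}\ \uparrow\ |w|^2,$$

where $|w|^2=w^\top\Sigma^+w$ on $W$ and $|w|=\infty$ elsewhere. The integrands in $\Gamma(\Sigma_t)$ have norm at most $\sigma$. Passing to the limit in the recursion gives the matrix identity.

Also $\mathrm{tr}(\Sigma_t^{-1}\Gamma(\Sigma_t))\le N$. Monotone convergence gives $\sum_j\mathbb E[|w_j|^2/(1+|w_j|^2)]\le KN$, with the ratio equal to one outside $W$. Since $\min\{1,4x\}\le5x/(1+x)$, we obtain $\sum_j\mathbb E\min\{1,|A_j-A_j'|^2\}\le5KN$. Take $z_j$ to be a value of $A_j'$ that does no worse than the average. □

The fixed-point equation is that of an M-estimator of scatter (Maronna, 1976). Allowing a singular limit removes every nondegeneracy assumption.

**Proposition 3 (Derivatives at signed sums).** *Let fixed vectors $w_j$ in a Euclidean space of dimension at most $N$ satisfy $\sum_jw_jw_j^\top/(1+|w_j|^2)\succeq qN\,\mathrm{Id}$. Put $Z=\sum_j\omega_jw_j$. For every polynomial $p$ of degree at most $q$ and every vector $v$,*

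$$\|\partial_vp(Z)\|_2\le M|v|\,\|p(Z)\|_2,\qquad M=N^{C_q}.$$

*Proof.* Remove index sets $J_1,\dots,J_{q-1}$ in turn. Each $J_t$ is a maximum-volume basis, chosen among the remaining vectors, for their span. It may be empty. Let $\mathcal Z_t$ be the set of combinations of this basis with coefficients in $[-1,1]$. By Cramer's rule, $\mathcal Z_t$ contains every vector remaining at step $t$. Write $Z_I=\sum_{j\in I}\omega_jw_j$.

We prove by induction on $t\le q-1$ that there is $1\le M_t\le N^{C_q}$ with

$$\|\partial_vp(Z_I)\|_2\le M_t\|p(Z_I)\|_2\quad\text{if }\deg p\le t,\ v\in\mathcal Z_t,\ I\supseteq J_1\cup\dots\cup J_t. \tag{5}$$

For $t=0$ this holds for every $v$, with $M_0=1$.

Let $1\le t\le q$ and assume (5) for $t-1$. Take $\deg p\le t$, a set $I\supseteq J_1\cup\dots\cup J_{t-1}$, and $j\in I$ outside these bases. Write $\partial=\partial_{w_j}$ and

$$\delta_jp(z)=\tfrac12\{p(z+w_j)-p(z-w_j)\}=(\sinh\partial)\,p(z).$$

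This polynomial has degree at most $t-1$. The identity

$$\partial p(z\pm w_j)=e^{\pm\partial}\frac{\partial}{\sinh\partial}\,\delta_jp(z)$$

expresses the left side as a combination of $\partial^e\delta_jp(z)$ for $0\le e<t$, with universal coefficients. Repeated use of the induction hypothesis on $I\setminus\{j\}$ gives

$$\|\partial_{w_j}p(Z_I)\|_2\le C_qM_{t-1}^q\,\|\delta_jp(Z_{I\setminus\{j\}})\|_2. \tag{6}$$

The variable on the right is the coefficient of $\omega_j$ in $p(Z_I)$, so its norm is at most $\|p(Z_I)\|_2$. For $t<q$, summing over $j\in J_t$ proves (5) with $M_t=C_qNM_{t-1}^q$.

Finally, use (6) with $t=q$ and all indices. At most $(q-1)N$ vectors were removed, and each contributes at most $\mathrm{Id}$ to the assumed sum. The remaining vectors thus satisfy $\sum w_jw_j^\top\succeq\mathrm{Id}$. Since $p(Z)$ has degree at most $q$ in the signs, the squared norms of its coefficients $\delta_jp$ sum to at most $q\|p(Z)\|_2^2$. Hence

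$$\mathbb E|\nabla p(Z)|^2\le\sum_{j\text{ remaining}}\|\partial_{w_j}p(Z)\|_2^2\le C_qM_{q-1}^{2q}\|p(Z)\|_2^2. \qquad\square$$

The bases are barycentric spanners (Awerbuch & Kleinberg, 2008). Their nesting makes the bound independent of the ratios between vector lengths.

**Proposition 4 (Stability under small shifts).** *Let $d\ge1$ be an integer and apply Proposition 2 with $K=4qNd^2$. There is $\gamma\in[N^{-C_q},1]$, depending only on $N$ and $q$, such that*

$$\Pr\{H(g+\xi)\ne H(g)\}\le C_qNd^{-1/3}$$

*for every head of size $N$ and degree $q$ and every $\xi\in W$ with $|\xi|\le\gamma$.*

*Proof.* Assume $W\ne\{0\}$ and set $\gamma=3^{-q}/(32M)$. Fix a polynomial $p$ of the head. Put $\Delta(z)=p(z+\xi)-p(z)$ and $U=\{p^2<4\Delta^2\}$. The shift can change the sign of $p$ only on $U$.

Realise $g$ as $\sum_j\{(A_j+A_j')/2+\omega_jw_j\}$. Let $J$ contain each index independently with probability $1/d$. Let $\varphi$ be the probability of $g\in U$ given everything except the signs in $J$. Resampling these signs moves $g$ from $U$ to its complement with probability $\mathbb E\varphi(1-\varphi)$. Proposition 1 in degree $2q$, conditional on all $A_j$ and $A_j'$, gives

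$$\mathbb E\varphi(1-\varphi)\le C_qd^{-1/3}.$$

Consider $S=\sum_{j\in J,\,w_j\in W}w_jw_j^\top/(1+|w_j|^2)$. Its mean is $(K/d)\mathrm{Id}$. Its terms are independent, and each has Frobenius norm equal to its trace and at most one. Thus $\mathbb E\|S-\mathbb ES\|_F^2\le NK/d$. By Chebyshev's inequality, $S\succeq\frac K{2d}\mathrm{Id}\succeq qN\,\mathrm{Id}$ except with probability $1/d$.

On that event, condition also on the signs whose vectors lie outside $W$. Proposition 3 applies to $p$ on a translate of $W$. Taylor's formula gives, in conditional norms,

$$\|\Delta\|_2\le(e^{M\gamma}-1)\|p\|_2\le2M\gamma\|p\|_2.$$

If $\|p\|_2=0$, then $U$ has conditional probability zero. Otherwise $|\Delta|>\|p\|_2/4$ has probability at most $9^{-q}/16$. Together with (F2), this gives $\varphi\le1-9^{-q}/2$. Therefore

$$\Pr(g\in U)\le 1/d+2\cdot9^q\,\mathbb E\varphi(1-\varphi)\le C_qd^{-1/3}.$$

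Sum over the $N$ polynomials. □

This is an inequality of Littlewood–Offord type (Meka et al., 2016; Fox et al., 2023). The link between sensitivity and anti-concentration is known in that literature. Here it controls shifts at a scale that is also large enough for the second bound in (4).

## B PROOF OF THE GROUPING THEOREM

**Parameters.** Let $0<\alpha\le1/2$. Choose an integer $d$ with $\alpha^{-3}\le d\le(N/\alpha)^{C_q}$ that makes the head bounds in Propositions 1 and 4 at most $\alpha$. With $K$ and $\gamma$ from Proposition 4 and a large constant $C$, set

$$B=5KN,\qquad L=C(N/\gamma)^3,\qquad\lambda=\alpha/(BL).$$

Then $d\le B\le1/\lambda\le(N/\alpha)^{C_q}$ and $\lambda\le\min\{\alpha,1/10\}$. Assume $m\ge\lambda^{-72}$.

We will use the following inequality for independent centred vectors in a Hilbert space. It follows by expanding the fourth power.

$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2+\sum_i\mathbb E\|\zeta_i\|^4. \tag{7}$$

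**Smoothing the cost.** Let $\Theta$ be uniform on $[N]$ and independent of $X$. Write $f=f(\Theta,X)$, so that

$$R(H,g)/N=\mathbb E[f\,\mathbf 1\{H(g)=\Theta\}].$$

Let $f=\sum_Sf_S$ be the ANOVA decomposition in $X$ for fixed $\Theta$. Let $T$ average over resampling each block with probability $1/d$, and let $T_\pi$ do the same for groups. Both operators are self-adjoint. With $\rho=1-1/d$, they multiply $f_S$ by $\rho^{|S|}$ and $\rho^{|\pi(S)|}$, respectively. Thus $F=Tf$ takes values in $[0,1]$ and satisfies

$$\sum_S|S|\,\|F_S\|_2^2\le d,\qquad\sum_S|S|^2\|F_S\|_2^2\le d^2. \tag{8}$$

For each group write $F=F_{j,0}+F_{j,1}+F_{j,2}$, collecting the components that meet $S_j$ in zero, one or at least two blocks. By (8), $\sum_j\|F-F_{j,0}\|_2^2\le d$.

**Active values.** Let $\mathbb E_i$ integrate out $X_i$, and put

$$\sigma_i(x_i)^2=\mathbb E[(F-\mathbb E_iF)^2\mid X_i=x_i].$$

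Call $x_i$ *active* if $\sigma_i(x_i)>\lambda^{10}$. If this event has probability above $\lambda^2$, declare every value active and call the block *pinned*. Set $p_i=\Pr(X_i\text{ active})$ and $v_i=\mathbb E[\sigma_i^2;\,X_i\text{ inactive}]$. Markov's inequality and (8) give

$$\sum_ip_i\le\lambda^{-23},\qquad\sum_iv_i\le\lambda^{-1},\qquad v_i\le\lambda^{20}. \tag{9}$$

These quantities do not depend on the grouping, head or embedding.

**Proposition 5 (Good groupings).** *With probability at least $1-7\alpha$,*

$$\sum_{i\ne l:\,\pi(i)=\pi(l)}(p_i+v_i)(p_l+v_l)\le\lambda^{25},\qquad\sum_j\|F_{j,2}\|_2^2\le\lambda^{25},\qquad\|T_\pi f-F\|_2\le\alpha. \tag{10}$$

*Proof.* Two blocks share a group with probability $1/m$. By (8) and (9), the two sums have expectations at most $4\lambda^{-46}/m$ and $d^2/m$.

For the last bound, choose $\min\{|S|,d^2\}$ elements of each $S$. They occupy distinct groups except with probability $d^4/m$. In that case $|\rho^{|\pi(S)|}-\rho^{|S|}|\le e^{-d}$. Hence $\mathbb E_\pi\|T_\pi f-F\|_2^2\le d^4/m+e^{-2d}\le2\alpha^3$. Apply Markov's inequality three times. □

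**The replacement embedding.** Fix $\pi$ satisfying (10), a head $H$ and an embedding $g=\sum_jA_j(X_{S_j})$. Take $W$, $|\cdot|$ and $z_j$ from Proposition 2.

Let $O_j=\{|A_j-z_j|>\lambda\}$, enlarged to the whole space if its probability exceeds $\lambda^2$. Let $E_j$ be the union of $O_j$ with the event that $S_j$ contains an active value. By (4) and (9),

$$\sum_j\Pr(O_j)\le\lambda^{-5},\qquad\sum_j\Pr(E_j)\le2\lambda^{-23}.$$

In a group without a pinned block, $x=\sum_{i\in S_j}p_i$ obeys $x^2\le\lambda^2x+\lambda^{25}$, so $x\le2\lambda^2$. Consequently either $E_j$ is the whole space or $\Pr(E_j)\le3\lambda^2$. Call the latter groups *light*.

Put $c_j=\mathbb E[A_j\mid E_j^c]$ for light groups and $c_j=0$ otherwise. Decompose

$$A_j=c_j+b_j+h_j,\qquad b_j=(A_j-c_j)\mathbf 1_{E_j},\qquad h_j=(A_j-c_j)\mathbf 1_{E_j^c}.$$

The vector $h_j$ lies in $W$, is centred, and has norm at most $2\lambda$. Its second moment $u_j=\mathbb E|h_j|^2$ satisfies $u_j\le\lambda^2$ and $\sum_ju_j\le B$.

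Let $h_j^{(1)}=\sum_{i\in S_j}\mathbb E[h_j\mid X_i]$. Let $\eta_j$ be an independent centred Gaussian with the covariance of $h_j-h_j^{(1)}$. Set $h_j'=h_j^{(1)}+\eta_j$. By orthogonality, $h_j$ and $h_j'$ have the same covariance. By (7) and Cauchy–Schwarz,

$$\mathbb E|h_j|^4+\mathbb E|h_j'|^4\le C\lambda^2u_j,\qquad\mathbb E|h_j|^3+\mathbb E|h_j'|^3\le C\lambda u_j. \tag{11}$$

Draw $y_i$ independently from the law of $X_i$ conditioned to be inactive. For pinned blocks choose any fixed $y_i$. Let $\widetilde X_i=X_i$ when $X_i$ is active and $\widetilde X_i=y_i$ otherwise. The pairs $(X_i,\widetilde X_i)$ are independent, and each is exchangeable.

The function $\mathbb E[h_j\mid X_i]$ vanishes at active values, so it is also centred over the inactive values. Given $\widetilde X$, the inactive $X_i$ are independent with their conditioned laws. In a light group each block is inactive with probability at least $1/2$, and in other groups $h_j'=0$. Therefore

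$$\mathbb E[h_j'\mid\widetilde X]=0,\qquad\mathbb E[|h_j'|^2\mid\widetilde X]\le2u_j. \tag{12}$$

Define $\widetilde b_j=b_j(\widetilde X_{S_j})$ and $\widetilde g=\sum_j(c_j+\widetilde b_j+h_j')$.

**Smoothing the head.** Let $\xi\in W$ have independent orthonormal coordinates, each with a fixed smooth compactly supported density scaled to $[-\gamma/\sqrt N,\gamma/\sqrt N]$. Put $\Psi(z)=\Pr_\xi\{H(z+\xi)=\Theta\}$. At every $z\in\mathbb R^N$, its first three derivatives along $W$ have operator norm at most $L$.

**Proposition 6 (Replacement).** *$|\mathbb E[F\Psi(g)]-\mathbb E[F\Psi(\widetilde g)]|\le C\alpha$.*

*Proof.* Replace the groups one at a time. At step $j$, let $r$ be $c_j$ plus the current contributions of all other groups. The triple $(r,\Theta,X_{-S_j})$ is independent of $(X_{S_j},\widetilde X_{S_j},\eta_j)$. Write $\psi(z)=\Psi(r+z)-\Psi(r)$ and drop the index from $b,\widetilde b,h,h'$.

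Since $b$ and $h$ have disjoint supports, $\psi(b+h)=\psi(b)+\psi(h)$. The change at this step is

$$\mathbb E[F\{\psi(b)-\psi(\widetilde b)\}]+\mathbb E[F\{\psi(h)-\psi(h')\}]-\mathbb E[F\chi], \tag{13}$$

where $\chi=\psi(\widetilde b+h')-\psi(\widetilde b)-\psi(h')$. We bound the three terms separately.

*Jumps.* Let $\widetilde F$ be $F$ with $X_{S_j}$ replaced by $\widetilde X_{S_j}$. By exchangeability, the first term equals $\mathbb E[(F-\widetilde F)\psi(b)]$. Also $|\psi(b)|\le\mathbf 1_{E_j}$.

Let $\|\cdot\|_*$ be the $L^2$ norm over $(\Theta,X_{-S_j})$. Write $F_{j,1}=\sum_{i\in S_j}\phi_i(X_i)$, with values in that space. Here $\phi_i$ averages $F-\mathbb E_iF$ over the other blocks of $S_j$, so $\|\phi_i(x_i)\|_*\le\sigma_i(x_i)$. Put

$$\zeta_i=\phi_i(X_i)-\phi_i(\widetilde X_i),\qquad\Lambda_j=\sum_{i\in S_j}\zeta_i.$$

The $\zeta_i$ are independent and symmetric, and $\zeta_i=0$ when $X_i$ is active. They satisfy $\|\zeta_i\|_*\le2\lambda^{10}$ and $\mathbb E\|\zeta_i\|_*^2\le4v_i$. The first term of (13) is bounded in absolute value by

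$$\mathbb E[\mathbf 1_{O_j}\|\Lambda_j\|_*]+\sum_{i\in S_j}p_i\,\mathbb E\|\Lambda_j-\zeta_i\|_*+2\Pr(E_j)^{1/2}\|F_{j,2}\|_2. \tag{14}$$

Equations (7), (9) and (10) give $\sum_j\mathbb E\|\Lambda_j\|_*^4\le C\lambda^{19}$. By Hölder's inequality, the first parts of (14) sum to at most $C\lambda^{-15/4}\lambda^{19/4}=C\lambda$. By Cauchy–Schwarz, the second parts sum to at most

$$2\Big(\sum_ip_i\Big)^{1/2}\Big(\sum_{i\ne l:\,\pi(i)=\pi(l)}p_iv_l\Big)^{1/2}\le2\lambda.$$

The third parts sum to at most $2(2\lambda^{-23}\lambda^{25})^{1/2}\le3\lambda$.

*Small fluctuations.* Condition on the variables outside group $j$ and expand $\psi$ to second order. The difference $h-h^{(1)}$ contains only ANOVA components of order at least two, and $h^{(1)}$ is orthogonal to $F_{j,2}$. Thus $F(h-h')$ has the same conditional mean as $F_{j,2}h$. In the quadratic term, equal covariances allow us to replace $F$ by $F-F_{j,0}$. By (11), the second term of (13) has absolute value at most

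$$CL\big(\|F_{j,2}\|_2\sqrt{u_j}+\lambda\|F-F_{j,0}\|_2\sqrt{u_j}+\lambda u_j\big).$$

The sum over $j$ is at most $CL(\lambda^{25/2}\sqrt B+\lambda\sqrt{dB}+\lambda B)\le C\alpha$.

*Cross term.* The variable $\chi$ vanishes unless the group is light and $\widetilde X_{S_j}\in E_j$. This event has probability at most $3\lambda^2$. On it, with gradients taken along $W$,

$$\chi=\langle\nabla\Psi(r+\widetilde b)-\nabla\Psi(r),\,h'\rangle+O(L|h'|^2).$$

By (12), we may replace $F$ by $F-F_{j,0}$ in the linear part. Cauchy–Schwarz and (12) then give

$$|\mathbb E[F\chi]|\le CL\big(\lambda\|F-F_{j,0}\|_2\sqrt{u_j}+\lambda^2u_j\big).$$

These bounds sum to at most $CLB\lambda=C\alpha$. □

*Proof of Theorem 1.* Start from $R(H,g)/N=\mathbb E[f\,\mathbf 1\{H(g)=\Theta\}]$. Replace $f$ by $T_\pi f$ using self-adjointness and Proposition 1. Replace $T_\pi f$ by $F$ using (10). Replace the indicator by $\Psi(g)$ using Proposition 4. Each step costs at most $\alpha$. Proposition 6 now gives

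$$|R(H,g)/N-\mathbb E[F\Psi(\widetilde g)]|\le C\alpha.$$

By (10), every group has at most one active value except with probability $\lambda^{25}$. On that event,

$$\widetilde b_j=b_j(y_{S_j})+\sum_{i\in S_j}\mathbf 1\{X_i\text{ active}\}\big(b_j(X_i,y_{S_j\setminus\{i\}})-b_j(y_{S_j})\big).$$

Let $\widehat g$ be $\widetilde g$ with this expression substituted for each $\widetilde b_j$. Given $y$ and the $\eta_j$, it is a sum of functions of single blocks. The substitution costs at most $\lambda^{25}$.

Let $X^\circ$ be $X$ with each block resampled with probability $1/d$. Self-adjointness of $T$ gives

$$\mathbb E[F\Psi(\widehat g)]=\mathbb E\big[f(\Theta,X)\,\mathbf 1\{H(\widehat g(X^\circ)+\xi)=\Theta\}\big].$$

Fix $y$, the $\eta_j$, $\xi$, the resampled set and its new values. Then $\widehat g(X^\circ)+\xi$ is an embedding of the form (1). The right side is therefore at least $R^*(H)/N$.

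We conclude that $R^*(H)\le R(H,g)+CN\alpha$ for all $H$ and $g$ whenever (10) holds. Take $\alpha=\varepsilon/(CN)$ with $C$ large. The lower bound in (2) holds because every embedding in (1) is also group-additive. □

*Proof of Corollary 1.* Put $w=dP/dQ$. If $w\le M$, apply Theorem 1 to the cost $fw/M$ with accuracy $\varepsilon/M$.

In the second case, $\mathbb E_P(\log w)_+\le\kappa+1$, because $w\log w\ge-1/e$. Take $M=e^{2(\kappa+1)/\varepsilon}$. Replacing $w$ by $\min\{w,M\}$ lowers every risk by an amount between zero and $P(w>M)\le\varepsilon/2$. Apply Theorem 1 to $f\min\{w,M\}/M$ with accuracy $\varepsilon/(2M)$. □

## C REFERENCE AND QUERY SAMPLING

We use two results from real algebraic geometry.

**(F3)** Any $b$ polynomials of degree at most $e$ in $v$ variables realise at most $(Cbe)^v$ sign vectors (Warren, 1968; Pollack & Roy, 1993).

**(F4)** An existential formula in such polynomials has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(2be)^{Cv^2}$ (Renegar, 1992).

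Fix $\pi$. The reference rows generate a grid of $s^m$ inputs. Let $R_{\rm grid}$ be the least average cost on this grid, over $H\in\mathcal H$ and the vectors $a_{j,t}$. Put $R^*_\pi(\mathcal H)=\inf_{H\in\mathcal H}R^*_\pi(H)$.

**Proposition 7 (Reference error).** *For every integer $u\ge2$,*

$$\mathbb E|R_{\rm grid}-R^*_\pi(\mathcal H)|\le Cm\bigg(\sqrt{\frac{N\log(qNu)}u}+\sqrt{\frac{(Nu)^{C_q}}s}\bigg).$$

*Proof.* Approximate $f$ in $L^1(Q)$ by a cost that is constant on products of finite partitions of the group spaces. Each grid point has law $Q$, so both optima change arbitrarily little in expectation. For such a cost, the encoders can be made constant on cells, one group at a time, without increasing risk. The same holds for reference rows in a common cell. We may thus assume finite group spaces, with $R_{\rm grid}$ the optimum under the product of their empirical laws.

These empirical laws are independent. Substitute them for the population laws one at a time. Fix the laws of all groups except $j$. Write $z$ for the input of group $j$, $y$ for the other inputs and $G(y)$ for their summed embedding. When $z$ has law $\mu$, the optimum is

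$$\inf_{H,G}\int\phi_{H,G}\,d\mu,\qquad\phi_{H,G}(z)=\min_{a\in\mathbb R^N}\mathbb E_yf\big(H(a+G(y)),(z,y)\big).$$

It suffices to bound $\mathbb E\sup_{H,G}|\int\phi_{H,G}\,d(\widehat\mu-\mu)|$, where $\widehat\mu$ is the empirical law of $s$ draws.

Draw auxiliary independent inputs $y_1,\dots,y_u$. Define $\widehat\phi_{H,G}$ by replacing $\mathbb E_y$ with their average. For fixed $H$ and $G$, (F3) bounds the size of

$$\mathcal P_{H,G}=\big\{(H(a+G(y_t)))_{t\le u}:a\in\mathbb R^N\big\}$$

by $(CqNu)^N$. Symmetrisation and the maximal inequality for finite classes give, for every $z$,

$$\mathbb E|\widehat\phi_{H,G}(z)-\phi_{H,G}(z)|\le\beta:=C\sqrt{N\log(qNu)/u}.$$

Now fix $y_1,\dots,y_u$. The function $\widehat\phi_{H,G}$ is determined by the set $\mathcal P_{H,G}$. Treat the head's coefficients and the vectors $G(y_t)$ as free real variables. There are at most $N(N+1)^q+Nu$ of them. Since the table is fixed, membership of each of the $N^u$ possible patterns in $\mathcal P_{H,G}$ is an existential formula in $Nu$ polynomials of degree at most $q+1$. Apply (F4) to each formula and (F3) to all resulting polynomials together. At most $\exp((Nu)^{C_q})$ different functions $\widehat\phi_{H,G}$ occur.

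Jensen's inequality and Hoeffding's maximal inequality now give

$$\mathbb E\sup_{H,G}\Big|\int\phi_{H,G}\,d(\widehat\mu-\mu)\Big|\le2\beta+\mathbb E\sup_{H,G}\Big|\int\widehat\phi_{H,G}\,d(\widehat\mu-\mu)\Big|\le2\beta+C\sqrt{\frac{(Nu)^{C_q}}s}.$$

Sum over the $m$ substitutions. □

*Proof of Theorem 2.* Choose $m$ from Theorem 1 with accuracy $\varepsilon/3$. Choose $u$ and then $s$ so that the bound in Proposition 7 is at most $\varepsilon^2/9$. By Markov's inequality, $|R_{\rm grid}-R^*(\mathcal H)|\le2\varepsilon/3$ except with probability $2\varepsilon/3$.

Condition on the grid. The decisions on it are determined by the signs of $Ns^m$ polynomials of degree at most $q+1$. Their variables are the $a_{j,t}$ and the head's coefficients, at most $v=msN+N(N+1)^q$ in total. By (F3), the logarithm of the number of decision functions is at most $Cv(m\log s+\log(qN))$.

For each decision function, the $n$ observed losses are independent, lie in $[0,1]$ and have mean equal to its grid risk. Take

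$$n=\big\lceil C\varepsilon^{-2}\{v(m\log s+\log(qN))+\log(1/\varepsilon)\}\big\rceil.$$

Hoeffding's inequality and a union bound give $|\widehat R-R_{\rm grid}|\le\varepsilon/3$ except with probability $\varepsilon/3$. All chosen parameters are at most $(N/\varepsilon)^{C_q}$. □

## D PROOFS FOR THE MECHANISM CONTROLS

**One-versus-rest cuts (a).** Let $Y\in\{\pm1\}$ be recursive majority of three, of depth $h\ge1$, on $k=3^h$ uniform signs. Its projection across the cut isolating block $i$ is

$$\mathbb E[Y\mid X_{-i}]+2^{-h}X_i.$$

If block $i$ is pivotal, the first term is zero and $Y=X_i$. Otherwise the first term equals $Y$. The projection always has the correct sign.

One majority layer maps a noise correlation $\rho$ to $(3\rho+\rho^3)/4$. The iterates tend to zero for $0\le\rho<1$, so $\|TY\|_2\to0$ as $h\to\infty$ for fixed $d$. For any head with values $\pm1$ and any embedding in (1), Proposition 1 gives

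$$|\mathbb E[Y\,H(g)]|\le\|TY\|_2+C_qNd^{-1/3}.$$

Let $h\to\infty$ and then $d\to\infty$. □

**The number of groups (b).** Let $n$ be odd and take independent blocks $U_1,V_1,\dots,U_n,V_n$ uniform on $\mathbb F_2^b$. Put $Z_i=(-1)^{\langle U_i,V_i\rangle}$ and $Y=\mathrm{sign}\sum_iZ_i$.

After the other blocks are fixed, an additive threshold is a staircase in suitably ordered values of $(U_i,V_i)$. Split the rows into $r$ equal strips, where $r\le2^b$ is a power of two. The staircase differs from a disjoint union of $r$ rectangles on a set of probability at most $1/r$. Orthogonality of characters bounds the correlation of $Z_i$ with each rectangle by $2^{-b/2}$. The label is a linear combination of nonempty products of the $Z_i$. For fixed $n$, letting $b\to\infty$ and then $r\to\infty$ shows that $R^*\to1/2$.

A grouped score can sum those $Z_i$ whose two blocks share a group. Their proportion tends in probability to $1/m$ as $n\to\infty$. By the central limit theorem, the error of this score tends to $1/2-\arcsin(m^{-1/2})/\pi$, where $\pi$ here denotes the circle constant. This is less than $1/2-1/(4\sqrt m)$. Choose $n$ and then $b$ large. □

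**AUC (c).** Let $X_1,X_2$ be uniform signs, let the other blocks be uniform on $[0,1]$, and put $Y=X_1X_2$. A fully additive score equals $aX_1+bX_2+Z$, with $Z$ independent of $(X_1,X_2)$. The difference between independent positive and negative examples is symmetric. With half credit for ties, the AUC is $1/2$.

If blocks 1 and 2 share a group, a grouped score has AUC one. Otherwise, outside an event whose probability vanishes as $k\to\infty$, their groups contain irrelevant blocks $U_1$ and $U_2$. Use the score

$$-\mathbf 1\{X_1=-1\}e^{tU_1}-\mathbf 1\{X_2=-1\}e^{tU_2}.$$

Positive examples with signs $(+,+)$ outrank every negative example. Those with signs $(-,-)$ do so when $e^{tU_1}+e^{tU_2}<e^{tU_3}$, for an independent uniform $U_3$. This probability tends to $1/3$ as $t\to\infty$. The AUC tends to $\frac12+\frac12\cdot\frac13=\frac23$. □

**Dependence (d).** Let half the blocks copy a uniform sign $U$ and the other half copy an independent uniform sign $V$. Put $Y=UV$. Every fully additive threshold errs on at least one of the four sign pairs. With probability tending to one as $k\to\infty$, some group contains a copy of each sign and computes $Y$ exactly. □
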